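# The Slow Rate of the Logistic Lasso Is Minimax at Every Sparsity Level

Claude

*Autonomous unpublished manuscript*

*Abstract:* In logistic regression with $n$ observations and $p$ normalized covariates, a basic inequality of Huang and Zhang bounds the symmetrized Kullback–Leibler loss of the Lasso by about $2\lambda|\beta^*|_1$, where $\lambda=\sqrt{(\log p)/(2n)}$. In linear regression, subset selection improves the corresponding bound to the order $s\lambda^2$ for $s$-sparse targets and every design. We show that logistic regression admits no such improvement. For superpolynomial $p$ and $\lambda\ll R\ll1/\lambda$, the worst-design minimax risk over $s$-sparse vectors of $\ell_1$ norm at most $R$ is $(1+o(1))\lambda R$, however slowly $s\to\infty$, and the Lasso attains it. One nonzero coefficient already forces the risk $0.84\lambda R$. For covariates bounded by $K$, the minimax rate is $\min\{\lambda R,(s+KR\sqrt s)\lambda^2\}$ up to the square root of a logarithm, and we characterize exactly when it is of smaller order than $\lambda R$. Up to logarithms, the same rate governs the usual excess risk.

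*Running title:* Minimaxity of the slow rate

*Key words:* Bregman divergence, Lasso, logistic regression, minimax lower bound, oracle inequality, sparsity.

## 1 Introduction

Prediction bounds for the Lasso are of two kinds. Slow rate bounds are proportional to $|\beta^*|_1\sqrt{(\log p)/n}$ and require little more than normalized covariates [11]. Fast rate bounds are proportional to $s(\log p)/n$, where $s$ is the number of nonzero coefficients, and require some form of restricted invertibility. Huang and Zhang [15] proved bounds of both kinds for general convex losses, measuring the error by the symmetrized Bregman divergence. Their slow rate is their Lemma 1 (i). Their fast rates involve an invertibility factor at the target.

In linear regression, invertibility is not statistically necessary. Subset selection and exponential weighting attain the fast rate for every design, and the minimax rate under both constraints is essentially the smaller of the two rates [6, 19, 20]. Lower bounds exceeding the fast rate therefore concern particular procedures, such as the Lasso [5, 8], separable penalties [24], or polynomial-time sparse estimators under a complexity assumption [23].

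For logistic regression, fast rates for the Lasso under curvature and design conditions are also given in [3, 21]. Abramovich and Grinshtein [1] obtained the minimax Kullback–Leibler (KL) rate $s\log(ep/s)/n$, with an upper bound that needs no invertibility. They assume that the response variances are bounded away from zero. The effect of large coefficients on parameter estimation under Gaussian design is studied in [7, 14]. Closest in spirit to our work, Hazan, Koren and Levy [13] ruled out fast rates for logistic learning with a large norm constraint. Their problem does not assume a correctly specified model, and the obstruction disappears when predictions may leave the model [10].

We ask whether any estimator can use sparsity to improve the slow rate of [15] in a correctly specified logistic model, with no added assumption. Our answers are the following.

- The constant 2 in the slow rate can be replaced by 1 and by nothing smaller, even if $s$ grows arbitrarily slowly. The lower bound also covers predictions outside the model.
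- If the covariates are bounded by $K$, sparsity can help, but the rate contains a term $K|\beta^*|_1\sqrt s\,(\log p)/n$ that has no counterpart in linear regression. Our upper and lower bounds differ by at most the square root of a logarithm.
- For estimators of the coefficient vector, the same phenomenon occurs for the one-sided KL divergence.

Section 2 defines the risks and sharpens the basic inequality. Section 3 gives the exact minimax constant. Section 4 treats bounded covariates and Section 5 the excess risk. Section 6 contains a discussion, and the proofs are collected in an appendix.

## 2 Bregman divergence and the basic inequality

### 2.1 Definitions

Let $X$ be a deterministic $n\times p$ matrix with columns $x_j$, and let $\pi(t)=e^t/(1+e^t)$. We observe independent $y_i\in\{0,1\}$ with means $\pi(\theta_i)$, where $\theta=X\beta^*$. The normalized negative log-likelihood is $\psi(\beta)-\langle\beta,z\rangle$, where
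$$
\psi(\beta)=\frac1n\sum_{i=1}^n\log\big(1+e^{(X\beta)_i}\big),\qquad z=X'y/n .
$$
For an estimator $\hat\beta$ with $\hat\theta=X\hat\beta$, the Bregman divergence of $\psi$ and its symmetrization are
$$
D(\hat\beta,\beta^*)=\frac1n\sum_{i=1}^n \mathrm{KL}\big(\pi(\theta_i)\,\|\,\pi(\hat\theta_i)\big),\qquad
\Delta(\hat\beta,\beta^*)=\frac1n\sum_{i=1}^n\delta(\hat\theta_i,\theta_i),
$$
where $\delta(t,u)=(t-u)\{\pi(t)-\pi(u)\}$. Thus $D$ is the excess logistic risk, and
$$
D(\hat\beta,\beta^*)\le\Delta(\hat\beta,\beta^*)=\langle\hat\beta-\beta^*,\dot\psi(\hat\beta)-\dot\psi(\beta^*)\rangle .
$$
A *predictor* is any data-dependent $\hat\theta\in\mathbb R^n$, not necessarily of the form $X\hat\beta$. Its loss $\Delta$ is defined by the same sum.

For an integer $s\ge1$, $R>0$ and $1\le K\le\infty$, put
$$
\mathscr B=\{\beta:|\beta|_0\le s,\ |\beta|_1\le R\},\qquad
\mathscr X(K)=\{X:|x_j|_2^2\le n,\ |x_{ij}|\le K\ \ \forall i,j\}.
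$$
The minimax risk for the least favorable design is
$$
\mathscr R_\Delta=\sup_{X\in\mathscr X(K)}\ \inf_{\hat\beta}\ \sup_{\beta^*\in\mathscr B}\mathrm E\,\Delta(\hat\beta,\beta^*),
$$
and $\mathscr R_D$ is defined likewise. The estimator may use $X$, $s$ and $R$, and need not lie in $\mathscr B$. Throughout, $c$ and $C$ denote positive absolute constants, and
$$
\lambda=\sqrt{(\log p)/(2n)} .
$$

### 2.2 The basic inequality in expectation

The Lasso at penalty level $\lambda_1$ minimizes $\psi(\beta)-\langle\beta,z\rangle+\lambda_1|\beta|_1$. By Lemmas 1 (i) and 2 (ii) of [15], it satisfies
$$
\Delta(\hat\beta,\beta^*)\le2\lambda_1|\beta^*|_1 \tag{1}
$$
with probability at least $1-\epsilon_0$ when $X\in\mathscr X(\infty)$ and $\lambda_1^2\ge\log(2p/\epsilon_0)/(2n)$. Half of this bound comes from a term with mean zero, which gives the following version.

**Lemma 1.** *Let $n\ge2$, $X\in\mathscr X(\infty)$ and $\lambda_1^2=\log(np)/(2n)$. Then the Lasso satisfies* $\mathrm E\,\Delta(\hat\beta,\beta^*)\le\lambda_1|\beta^*|_1+1/n$.

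## 3 Exact minimaxity of the Lasso

In this section $K=\infty$, as in (1). We let $n\to\infty$ with
$$
\log n=o(\log p),\qquad R/\lambda\to\infty,\qquad \lambda R\to0 . \tag{2}
$$
The last two conditions say that the radius exceeds the noise level and that the slow rate tends to zero.

**Theorem 1.** *Suppose (2) holds. Let $\gamma=1$ if $s\to\infty$, and $\gamma=(2\log2)^{-1/2}>0.84$ otherwise. For each $\epsilon>0$ there are designs $X\in\mathscr X(\infty)$ such that*
$$
\inf_{\hat\theta}\ \sup_{\beta^*\in\mathscr B}\mathrm P\{\Delta\ge(\gamma-\epsilon)\lambda R\}\to1,
$$
*where the infimum is over all predictors. Consequently,*
$$
(\gamma-o(1))\lambda R\le\mathscr R_\Delta\le(1+o(1))\lambda R ,
$$
*and the Lasso of Lemma 1 attains the upper bound.*

Classical lower bounds over $\ell_1$ balls use about $R/\lambda$ coefficients of size $\lambda$ [9, 19]. Theorem 1 needs only a few coefficients, so the risk can exceed $s\lambda^2$ by an unbounded factor. In particular, no adaptive or multistage Lasso has a fast rate in $\Delta$ for all designs.

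**Example 3.1 (One nonzero coefficient).** Divide the observations into blocks of size $m\approx\log_2p$. For each block and each sign pattern on it, include a column equal to $\sqrt{n/m}$ times that pattern on the block and zero elsewhere. Give the coefficient $R$ to one random column. The responses in its block are almost deterministic given the column, yet marginally all $n$ responses are independent fair coins. A predictor cannot find the block and cannot afford to be confident in every block. It therefore pays about $(m/n)\cdot R\sqrt{n/m}/2$.

**Remark 3.1.** A restricted eigenvalue condition on the Gram matrix does not restore the fast rate. Let $R\ge\log(2n)$. Append $n$ rows of signs to the design of Example 3.1, and one column that is 0 on the old rows and 1 on the new rows. Give this column the coefficient $2R$. All new responses equal 1 with probability at least $1/2$, so the minimax risk remains of order $\lambda R$.

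By Hoeffding's inequality, the signs can be chosen so that the new rows have normalized Gram matrix $I+O(\lambda)$ entrywise. The Gram matrix of the whole design then has restricted eigenvalues at least $1/2-o(1)$, for supports of size two and any fixed cone constant. This supports the use in [15] of conditions on the curvature at the target.

## 4 Bounded covariates

The designs of Section 3 have large entries. To describe the effect of a bound $K$, define
$$
\alpha=K\sqrt s\,\lambda,\qquad r(u)=\min\big\{\lambda R,\ (s+uKR\sqrt s)\lambda^2\big\}.
$$
The lower bounds below hold in finite samples under the condition
$$
n\ge16,\qquad n^3\le p\le e^n,\qquad R\ge\lambda . \tag{3}
$$

### 4.1 A lower bound

An average of $k$ random sign columns has entries of order $k^{-1/2}$. There are enough such averages to imitate fair coins on about $k\log p$ rows, so a block of that size can be hidden. We prove this by the second moment method of sparse detection [16].

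**Lemma 2.** *Suppose (3) holds. Let $k$ and $m$ be positive integers with $k\le\min(s,m)$, and let $M>0$ satisfy*
$$
\lceil M\rceil m\le n,\qquad M\sqrt k\le R\min\big(K,\sqrt{n/m}\big),\qquad m\min(M^2,1)\le(k/4)\log p .
$$
*Then $\mathscr R_\Delta\ge c\,m\min(M,M^2)/n$, even if all predictors are allowed. If $M\le1$, the same bound holds for $\mathscr R_D$.*

**Theorem 2.** *Under (3), $\mathscr R_\Delta\ge c\min\{1,r(1)\}$, even if all predictors are allowed.*

### 4.2 An upper bound

Define
$$
Q(\beta)=\max_{b\in\mathscr B}\Big\{\langle b-\beta,z-\dot\psi(\beta)\rangle-\tfrac14\Delta(b,\beta)\Big\},\qquad
\hat\beta\in\arg\min_{\beta\in\mathscr B}Q(\beta). \tag{4}
$$
This estimator compares the gradient at a candidate with its divergence from every competitor. Its min–max form follows the estimators of [2, 4].

**Theorem 3.** *Let $p\ge n\ge2$ and $\tau=\min\{s,\log(e+1/\alpha)\}$. For all $X\in\mathscr X(K)$ and $\beta^*\in\mathscr B$, the estimator (4) satisfies*
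$$
\mathrm E\,\Delta(\hat\beta,\beta^*)\le C\,r(\sqrt\tau).
$$

Bounding $|X(b-\beta^*)|_\infty$ by $2KR$ would give a term $KRs\lambda^2$. The proof gains almost a factor $\sqrt s$ by thresholding Maurey approximations [18] at several scales, a device related to the one in [12].

Theorems 2 and 3 determine when the slow rate can be improved, with no logarithmic gap in the condition.

**Corollary 1.** *Suppose (3) holds and $\lambda R\le1$. Then*
$$
c\min\Big\{1,\frac{s\lambda}R+\alpha\Big\}\le\frac{\mathscr R_\Delta}{\lambda R}\le C\min\Big\{1,\frac{s\lambda}R+\alpha\sqrt\tau\Big\}.
$$
*Hence $\mathscr R_\Delta=o(\lambda R)$ if and only if $s\lambda=o(R)$ and $K^2s\log p=o(n)$.*

In linear regression the first of these two conditions suffices.

**Example 4.1 (Coefficients of order one).** Let $K=1$ and $R=s$, and assume (3). The bound (1) gives consistency when $n\gg s^2\log p$, whereas $n\gg s\log p$ suffices in linear regression. For logistic regression, $\mathscr R_\Delta\to0$ requires $n\gg s^{3/2}\log p$ and holds when $n\gg s^{3/2}\sqrt{\log n}\,\log p$. The correct exponent of $s$ is therefore $3/2$.

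## 5 The excess risk

The large terms in Theorems 1 and 2 come from the reverse part $\Delta-D$ of the loss. For estimators of $\beta^*$, a different design makes $D$ itself large. It requires exact sparse representations of sign vectors, which we derive from an embedding of Kashin type [17].

**Lemma 3.** *There is an absolute constant $C_0\ge1$ with the following property. For all positive integers $k,\ell$ there is a matrix $Z$ with $k\ell$ rows, at most $17k3^\ell$ columns and entries in $\{0,\pm1\}$, such that every $Y\in\{\pm1\}^{k\ell}$ equals $Zh_Y$ for some $h_Y$ with*
$$
|h_Y|_0\le C_0k\log(2k),\qquad|h_Y|_1\le C_0\sqrt k .
$$
*For $k=1$ one can take $|h_Y|_0=1$.*

**Theorem 4.** *Suppose (3) holds and $s\ge2$. Then*
$$
c\min\big\{1,r\big(1/\sqrt{\log s}\big)\big\}\le\mathscr R_D\le C\,r(\sqrt\tau).
$$
*In particular, if $K=\infty$ and $\lambda R\le1$, then $\mathscr R_D\asymp\lambda R$ for every $s\ge2$.*

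**Remark 5.1.** The lower bound on the response variances assumed in [1] therefore cannot simply be dropped, whatever estimator of $\beta^*$ is used. Unlike Theorems 1 and 2, this lower bound uses the constraint $\hat\theta=X\hat\beta$.

## 6 Discussion

Under column normalization alone, the basic inequality (1) is optimal up to exactly a factor of two in the regime (2), even for very sparse targets. Bounded covariates make sparsity useful, at the price of the term $KR\sqrt s\,\lambda^2$. These conclusions concern least favorable designs and do not conflict with fast rates under invertibility conditions.

Three questions remain. When $s\to\infty$ and $\alpha\to0$, our bounds can differ by the factor $\sqrt\tau$ for $\Delta$, and by a further $\sqrt{\log s}$ for $D$; we do not know which side is sharp. The estimator (4) requires a combinatorial search, and we do not know whether its rate is attainable in polynomial time. Finally, we have not determined the rates for $p<n^3$.

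## 7 Appendix

Write $\varepsilon_i=y_i-\pi(\theta_i)$ and $\xi=z-\dot\psi(\beta^*)=X'\varepsilon/n$. Hoeffding's inequality gives
$$
\mathrm P\{|\xi|_\infty>t\}\le2pe^{-2nt^2}. \tag{5}
$$

**Proof of Lemma 1.** Let $g=z-\dot\psi(\hat\beta)$. The Karush–Kuhn–Tucker conditions give $|g|_\infty\le\lambda_1$ and $\langle\hat\beta,g\rangle=\lambda_1|\hat\beta|_1$. Hence, as in [15],
$$
\Delta=\langle\hat\beta-\beta^*,\xi-g\rangle\le|\hat\beta|_1(|\xi|_\infty-\lambda_1)_+-\langle\beta^*,\xi\rangle+\lambda_1|\beta^*|_1 .
$$
The middle term has mean zero. Comparing the objective with its value at zero gives $|\hat\beta|_1\le(\log2)/\lambda_1$. Integrating (5) gives $\mathrm E(|\xi|_\infty-\lambda_1)_+\le1/(2n^2\lambda_1)$. The product of these two bounds is at most $1/n$. $\square$

**Proof of Theorem 1.** The upper bound follows from Lemma 1 and (2).

For the lower bound, fix $k\ge1$, $\rho\in(0,1]$ and a set $\mathcal U$ of $q$ unit vectors in $\mathbb R^k$ whose convex hull contains the centered ball of radius $\rho$. These do not depend on $n$. Put
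$$
\ell=\Big\lfloor\frac{\log(p/n)}{\log q}\Big\rfloor,\qquad m=k\ell,\qquad N=\lfloor n/m\rfloor,\qquad M=R\rho\sqrt{n/m}.
$$
By (2), $M\to\infty$, $m/n=o(\lambda R)$, and
$$
\frac{mM}{2n}=(1+o(1))\gamma_0\lambda R,\qquad\gamma_0^2=\frac{k\rho^2}{2\log q}. \tag{6}
$$
Let $Z$ have the $q^\ell$ columns $\sqrt{n/\ell}\,(u_1,\dots,u_\ell)\in\mathbb R^m$, where $u_1,\dots,u_\ell\in\mathcal U$. Let $X$ be block diagonal with $N$ copies of $Z$, padded with zeros. Since $Nq^\ell\le p$, this defines a design in $\mathscr X(\infty)$.

For each $w\in\{\pm1\}^k$, choose a step function $\phi_w:[0,1)\to\mathcal U$ with at most $q$ intervals and integral $\rho w/\sqrt k$. For $Y=(w_1,\dots,w_\ell)\in\{\pm1\}^m$, the function
$$
t\mapsto(\phi_{w_1}(t),\dots,\phi_{w_\ell}(t))
$$
takes at most $2^kq$ values, since only $2^k$ different step functions occur. Integrating it yields $b_Y$ with
$$
Zb_Y=MY,\qquad|b_Y|_1=R,\qquad|b_Y|_0\le2^kq .
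$$
Choose a block uniformly, choose $Y$ uniformly and independently, and let $\beta^*$ equal $b_Y$ on the chosen block and zero elsewhere. Given the block, the responses are independent fair coins. Thus the block is independent of the data.

Fix $\eta\in(0,1)$, condition on the data, and let $A=\{i:|\hat\theta_i|>\eta\}$. If $|A|>n\sqrt{\lambda R}$, then
$$
\Delta\ge\big(\sqrt{\lambda R}-m/n\big)\delta(\eta,0),
$$
which is of larger order than $\lambda R$. Otherwise, the expected fraction of the chosen block that lies in $A$ is at most $n\sqrt{\lambda R}/(Nm)\to0$. By Markov's inequality, this fraction is at most $\eta$ with probability tending to one, and then
$$
\Delta\ge(1-\eta)(m/n)(M-\eta)\{\pi(M)-\pi(\eta)\}.
$$
For small $\eta$, (6) now gives $\Delta\ge(\gamma_0-\epsilon/2)\lambda R$ with probability tending to one, uniformly over predictors.

It remains to choose $\mathcal U$. With $k=\rho=1$ and $\mathcal U=\{\pm1\}$, the step functions are constant, so $|b_Y|_0=1$ and $\gamma_0=(2\log2)^{-1/2}$.

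For $s\to\infty$ we use the following covering theorem [22]. For fixed $\rho\in(0,1)$ and $k\to\infty$, there are sets $\mathcal U$ of unit vectors with
$$
\log|\mathcal U|\le-(k/2)\log(1-\rho^2)+o(k)
$$
such that every unit vector has inner product at least $\rho$ with some member of $\mathcal U$. By separation, the convex hull of $\mathcal U$ contains the ball of radius $\rho$. Taking $\rho$ small and then $k$ large gives $\gamma_0\ge1-\epsilon/2$. Eventually $s\ge2^kq$, so the prior is supported on $\mathscr B$. $\square$

**Proof of Lemma 2.** Put $N=\lceil M\rceil$, $\kappa=\min(K,\sqrt{n/m})$ and $q=\lceil kp^{1/4}\rceil$. Let $Z$ be an $m\times kq$ matrix of independent uniform signs, with its columns divided into $k$ groups of size $q$. Let $X$ be block diagonal with $N$ copies of $\kappa Z$, padded with zeros. Since $Nkq\le2n^2p^{1/4}\le p$, this defines a design in $\mathscr X(K)$.

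Let $\mathrm P_0$ be the law of $(Z,y)$ when $\beta^*=0$. Under $\mathrm P_b$, $1\le b\le N$, choose one column uniformly and independently from each group of block $b$, and give it the coefficient $M/(\kappa\sqrt k)$. These targets belong to $\mathscr B$. For a row $i$ of that block, $\theta_i/M$ is a normalized sum of $k$ independent signs. The Paley–Zygmund inequality gives
$$
\mathrm P_b\{|\theta_i|\ge M/2\}\ge3/16 . \tag{7}
$$

The likelihood ratio $\Lambda=d\mathrm P_b/d\mathrm P_0$ of $(Z,y)$ is the average, over the choices of columns, of $\prod_i\{1+(2y_i-1)\tanh(\theta_i/2)\}$. In each row, $\varphi=\tanh(\theta_i/2)$ is a permutation invariant function of $k$ signs, with mean zero and $\mathrm E\varphi^2\le\min(M^2,1)$. Let $\varphi'$ correspond to a second choice sharing $j$ columns with the first. The Walsh expansion gives
$$
0\le\mathrm E\varphi\varphi'=\sum_{\emptyset\ne T\subseteq\{1,\dots,j\}}\hat\varphi(T)^2\le\frac jk\,\mathrm E\varphi^2,
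$$
because $\binom jd/\binom kd\le j/k$ for $1\le d\le k$. For two independent choices, $j$ is binomial with parameters $k$ and $1/q$. Therefore
$$
\mathrm E_0\Lambda^2\le\mathrm E\exp\{jm\min(M^2,1)/k\}\le\mathrm E\,p^{j/4}\le\exp(kp^{1/4}/q)\le e .
$$

Let $t=\min(M,1)/4$ and $A_i=\{|\hat\theta_i|>t\}$, where the predictor may depend on $(Z,y)$ and $i$ is in block $b$. If $\mathrm P_0(A_i)>1/400$, then $\mathrm E_0\delta(\hat\theta_i,0)\ge ct^2$. Otherwise, Cauchy–Schwarz gives $\mathrm P_b(A_i)\le\sqrt e/20<3/32$. By (7),
$$
\mathrm E_b\,\delta(\hat\theta_i,\theta_i)\ge\frac3{32}\cdot\frac M4\{\pi(2t)-\pi(t)\}\ge cMt .
$$
In both cases,
$$
\mathrm E_0\,\delta(\hat\theta_i,0)+N^{-1}\mathrm E_b\,\delta(\hat\theta_i,\theta_i)\ge ct^2 .
$$
Summing over the $Nm$ rows, the Bayes risk under $\frac12\mathrm P_0+\frac1{2N}\sum_b\mathrm P_b$ is at least $cNmt^2/n$, which is of order $m\min(M,M^2)/n$. This risk is an average over $Z$, so the bound holds for some fixed $Z$.

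For $M\le1$, the same argument applies to $D$ through Pinsker's inequality $\mathrm{KL}(a\|b)\ge2(a-b)^2$. $\square$

**Proof of Theorem 2.** First apply Lemma 2 with $m=n$, $k=\lfloor\min(s,R/\lambda,\lambda^{-2})\rfloor$ and $M=\lambda\sqrt{k/2}\le1$. This recovers the classical bound
$$
\mathscr R_\Delta\ge\mathscr R_D\ge c\min\{1,\lambda R,s\lambda^2\}. \tag{8}
$$
Next let $\ell=\lfloor(\log p)/4\rfloor$, so that $2\le\ell\le n/4$. For any $k\ge1$ and $m=k\ell$,
$$
\frac mn\cdot\frac{R\min(K,\sqrt{n/m})}{\sqrt k}\asymp\min\{KR\sqrt k\,\lambda^2,\ \lambda R\}, \tag{9}
$$
and the right side is of order $\lambda R$ when $k\asymp n/\ell$. Take
$$
k=\min\Big\{s,\Big\lfloor\frac n{4\ell}\Big\rfloor\Big\},\qquad M=\min\Big\{\frac{R\min(K,\sqrt{n/m})}{\sqrt k},\ \frac n{2m}\Big\}.
$$
The conditions of Lemma 2 hold, and $mM/n\asymp\min\{1,\lambda R,KR\sqrt s\,\lambda^2\}$. If $M\ge1$, the lemma gives $\mathscr R_\Delta\ge c\,mM/n$. If $M<1$, then also $mM/n\le Cs\lambda^2$, so (8) gives the same conclusion. Together with (8), this proves the theorem. $\square$

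**Proof of Theorem 3.** By (4),
$$
\Delta(\hat\beta,\beta^*)=\langle\hat\beta-\beta^*,z-\dot\psi(\beta^*)\rangle+\langle\beta^*-\hat\beta,z-\dot\psi(\hat\beta)\rangle\le2Q(\beta^*)+\tfrac12\Delta(\hat\beta,\beta^*).
$$
Thus $\Delta(\hat\beta,\beta^*)\le4Q(\beta^*)$. Since $Q(\beta^*)\le2R|\xi|_\infty$, (5) gives the bound $C\lambda R$. This suffices if $\alpha\ge1$. Assume from now on that $\alpha<1$, so that $s\le3n$, and write $L=\log p$.

*Step 1: reduction to a finite set.* Let $v_i=\dot\pi(\theta_i)=\mathrm E\varepsilon_i^2$ and $\omega(t)=\min(t^2,|t|)$. The inequality $\dot\pi(\theta_i+t)\ge e^{-|t|}v_i$ implies $\delta(\theta_i+t,\theta_i)\ge v_i\omega(t)/2$. Hence
$$
nQ(\beta^*)\le\sup_f\Big\{\langle\varepsilon,f\rangle-\frac18\sum_iv_i\omega(f_i)\Big\}, \tag{10}
$$
where $f=Xh$ with $|h|_0\le2s$ and $|h|_1\le2R$. Round the entries of $h$ toward zero to multiples of $R/(ns)$. Since $|x_j|_1\le n$, this changes $f$ by at most $2R$ in $\ell_1$, and the expression in braces by at most $4R$. At this cost we may restrict $f$ to a fixed set of size $e^{CsL}$.

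*Step 2: Maurey approximation.* Put $U=2KR$, let $J$ be the largest integer with $4^J\le s$, and define
$$
a_j=2^{J-j}+8U2^{-j}\sqrt{\tau+J-j},\qquad0\le j\le J .
$$
Then $a_{j-1}\ge2a_j$ and $a_J\ge1$. We claim that each $f$ has approximations $g^j$, taken from fixed sets of size at most $(2p+1)^{4^j}$, whose coordinatewise excess errors $e^j=(|g^j-f|-a_j)_+$ satisfy
$$
\sum_{j=0}^J|e^j|_1\le CU\sqrt s\,L . \tag{11}
$$

Take $g^0=0$, so that $e^0=0$. Let $V$ equal $2R\,\mathrm{sgn}(h_l)x_l$ with probability $|h_l|/(2R)$ for each $l$, and zero with the remaining probability. Then $\mathrm EV=f$ and $|V|_\infty\le U$. The numbers $w_i=\mathrm EV_i^2/U^2$ lie in $[0,1]$ and have sum at most $n/K^2$.

For $j\ge1$, let $g^j$ be the average of $k=4^j$ independent copies of $V$, and put $t=\tau+J-j$. If $t\ge k/16$, then $a_j\ge2U$ and $e^j=0$. Otherwise $\tau<s$, so $e^{-\tau}\le\alpha$. Let $u=2\sqrt{kt}/U$ and $W_i=g^j_i-f_i$. Since $2Uu/k\le1$, the bound $e^x\le1+x+x^2$ for $|x|\le1$ gives
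$$
\mathrm E\cosh(uW_i)-1\le e^{4tw_i}-1\le w_ie^{4t}.
$$
Moreover $ua_j\ge16t$, and $x\le3e^{-8t}(\cosh x-1)$ for $x\ge16t$. Using $\alpha^2n/K^2=sL/2$, we obtain
$$
\mathrm E|e^j|_1\le3u^{-1}e^{-4t}n/K^2\le U2^{-j}e^{-4(J-j)}sL .
$$
For each $f$ and $j$, fix a realization satisfying this bound. Summation gives (11).

*Step 3: bounded increments.* Let $f^j$ be $g^j$ soft thresholded at $a_j$. If $|g^j_i-f_i|\le a_j$, then $f^j_i$ lies between $0$ and $f_i$, within $2a_j$ of $f_i$. Soft thresholding is 1-Lipschitz, so in general $f^j_i$ is within $e^j_i$ of a number $\tilde f^j_i$ with these two properties. We have $\tilde f^0=0$. Set $f^{J+1}=\tilde f^{J+1}=f$ and $e^{J+1}=0$. Then
$$
|\tilde f^{j+1}_i-\tilde f^j_i|\le\min(|f_i|,2a_j),\qquad0\le j\le J .
$$
Let $d^j$ be $f^{j+1}-f^j$ truncated coordinatewise to $[-2a_j,2a_j]$. It differs from $\tilde f^{j+1}-\tilde f^j$ by at most $e^j+e^{j+1}$. With $\bar e=2\sum_je^j$, it follows that
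$$
\Big|f_i-\sum_jd^j_i\Big|\le\bar e_i,\qquad
\sum_j\frac{(d^j_i)^2}{a_j}\le\sum_j\min\Big(\frac{f_i^2}{a_j},4a_j\Big)+4\bar e_i\le8\omega(f_i)+4\bar e_i . \tag{12}
$$
For the last step, splitting the sum at $a_j=|f_i|/2$ bounds it by $8|f_i|$, and $a_J\ge1$ bounds it by $2f_i^2$.

*Step 4: a union bound.* For a fixed vector $d$ with $|d|_\infty\le2a$, Chernoff's bound with parameter $1/(64a)$ gives
$$
\mathrm P\Big\{\langle\varepsilon,d\rangle>\frac1{64a}\sum_iv_id_i^2+64aT\Big\}\le e^{-T}.
$$
For $j<J$ the vector $d^j$ is determined by $(g^j,g^{j+1})$, while $d^J$ is determined by $f$. Thus each $d^j$ takes at most $\exp(C4^jL)$ values. For $x\ge1$, apply the bound to all of them with $T=C'x4^jL$ and $C'$ large. The total failure probability is at most $2e^{-x}$.

Outside the failure event, (10)–(12) and $|\varepsilon_i|\le1$ give
$$
nQ(\beta^*)\le CxL\sum_{j=0}^J4^ja_j+2|\bar e|_1+4R\le Cx\big(s+KR\sqrt{s\tau}\big)L .
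$$
Integration over $x$ completes the proof. $\square$

**Proof of Lemma 3.** For $k=1$, take all sign vectors as columns. In general, let $A$ be a $k\times16k$ matrix of independent uniform signs. For unit $w$, Khintchine's inequality gives $\mathrm E|A'w|_1\ge16k/\sqrt3>9k$. Symmetrization and contraction give
$$
\mathrm E\sup_{|w|_2=1}\big(\mathrm E|A'w|_1-|A'w|_1\big)\le2\sqrt{16k\cdot k}=8k .
$$
Hence some $A$ satisfies $|A'w|_1\ge k|w|_2\ge\sqrt k\,|w|_1$ for all $w$. By duality, each sign vector in $\mathbb R^k$ equals $Ab$ with $|b|_\infty\le k^{-1/2}$.

Round $b$ toward zero to multiples of $k^{-2}$. The resulting error in $Ab$ has entries that are multiples of $k^{-2}$ and at most $16/k$ in absolute value. Viewing $Y$ as a $k\times\ell$ matrix, we conclude that
$$
Y=k^{-2}\,[A\ \ I_k]\,G
$$
for an integer matrix $G$ with entries bounded by $16k^{3/2}$.

By binary expansion, each row of $G$ is $\sum_{d=0}^{d_0}2^d\sigma_d'$, where $\sigma_d\in\{0,\pm1\}^\ell$ and $2^{d_0}\le16k^{3/2}$. Let the columns of $Z$ be the vectorized matrices $a\sigma'$, with $a$ a column of $[A\ \ I_k]$ and $\sigma\in\{0,\pm1\}^\ell$. Then $Y$ is a combination of at most $17k(d_0+1)$ columns, with total coefficient at most $17k\cdot2^{d_0+1}k^{-2}\le C\sqrt k$. $\square$

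**Proof of Theorem 4.** The upper bound follows from Theorem 3 and $D\le\Delta$.

For the lower bound, let $\ell=\lfloor(\log p)/4\rfloor$. Let $k$ be the largest positive integer with $k\le n/(4\ell)$ and $C_0k\log(2k)\le s-1$, or $k=1$ if there is none. Then $k\asymp\min(s/\log s,n/\ell)$. Put
$$
m=k\ell,\qquad\kappa=\min\big(K,\sqrt{n/(4m)}\big),\qquad M=\frac{\kappa R}{2C_0\sqrt k}.
$$
By (8) and (9), it suffices to prove $\mathscr R_D\ge c\min\{1,\lambda R,mM/n\}$. For $M<1$ this follows from (8), so assume $M\ge1$.

With $Z$ from Lemma 3, define
$$
X=\begin{pmatrix}-(2M/R)\mathbf 1_m&\kappa Z\\-(2M/R)\mathbf 1_m&-\kappa Z\\ \min(1,2/R)\mathbf 1_{\lfloor n/2\rfloor}&0\end{pmatrix},\qquad
\beta^*=\begin{pmatrix}R/2\\Mh_Y/\kappa\end{pmatrix},
$$
where $Y$ is uniform on $\{\pm1\}^m$. Condition (3) gives $1+17k3^\ell\le p$. After padding with zeros, $X\in\mathscr X(K)$ and $\beta^*\in\mathscr B$.

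For $i\le m$, rows $i$ and $m+i$ have logits $-M+MY_i$ and $-M-MY_i$. One is $0$ and the other is $-2M$. Call the pair *unresolved* if both responses are zero. This has probability at least $1/4$, the same for both values of $Y_i$. Given all the data, $Y_i$ is therefore uniform on each unresolved pair. Let $S$ be the number of such pairs.

If $\hat\beta_1<R/4$, the estimated logit on the last group of rows is less than half of the true value $\min(R/2,1)$. Pinsker's inequality and $R\ge\lambda$ give
$$
D\ge c\min(1,R^2)\ge c\min(1,\lambda R).
$$
If $\hat\beta_1\ge R/4$, then $\hat\theta_i+\hat\theta_{m+i}\le-M$ for every pair. A row with true logit zero and estimate $t$ has loss $\log\cosh(t/2)$. By convexity, each unresolved pair has posterior expected loss at least $\log\cosh(M/4)\ge cM$.

In either case,
$$
\mathrm E[D\mid y]\ge c\,(S/m)\min\{1,\lambda R,mM/n\}.
$$
Since $\mathrm ES\ge m/4$, the theorem follows. $\square$

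## References

1. F. Abramovich and V. Grinshtein. Model selection and minimax estimation in generalized linear models. *IEEE Trans. Inform. Theory* 62, 2016.
2. J.-Y. Audibert and O. Catoni. Robust linear least squares regression. *Ann. Statist.* 39, 2011.
3. F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Stat.* 4, 2010.
4. Y. Baraud, L. Birgé and M. Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.* 207, 2017.
5. P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.
6. F. Bunea, A. Tsybakov and M. Wegkamp. Aggregation for Gaussian regression. *Ann. Statist.* 35, 2007.
7. J. Chen and A. Mazumdar. Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260, 2026.
8. A. Dalalyan, M. Hebiri and J. Lederer. On the prediction performance of the Lasso. *Bernoulli* 23, 2017.
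9. D. Donoho and I. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* 99, 1994.
10. D. Foster, S. Kale, H. Luo, M. Mohri and K. Sridharan. Logistic regression: the importance of being improper. *COLT*, 2018.
11. E. Greenshtein and Y. Ritov. Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli* 10, 2004.
12. I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. *SODA*, 2016.
13. E. Hazan, T. Koren and K. Levy. Logistic regression: tight bounds for stochastic and online optimization. *COLT*, 2014.
14. D. Hsu and A. Mazumdar. On the sample complexity of parameter estimation in logistic regression with normal design. arXiv:2307.04191, 2023.
15. J. Huang and C.-H. Zhang. Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications. *J. Mach. Learn. Res.* 13, 2012. Numbering follows arXiv:1112.6363.
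16. Yu. Ingster, A. Tsybakov and N. Verzelen. Detection boundary in sparse regression. *Electron. J. Stat.* 4, 2010.
17. B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41, 1977.
18. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.
19. G. Raskutti, M. Wainwright and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* 57, 2011.
20. P. Rigollet and A. Tsybakov. Exponential screening and optimal rates of sparse estimation. *Ann. Statist.* 39, 2011.
21. S. van de Geer. High-dimensional generalized linear models and the Lasso. *Ann. Statist.* 36, 2008.
22. A. Wyner. Random packings and coverings of the unit $n$-sphere. *Bell System Tech. J.* 46, 1967.
23. Y. Zhang, M. Wainwright and M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*, 2014.
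24. Y. Zhang, M. Wainwright and M. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.* 11, 2017.
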